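# On Complete Dual Feasible Basis Structures in Multivariate Discrete Moment Problems and Sharp Bounds Under Given Marginals and Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the univariate discrete moment problem, all objective functions whose divided differences of the first unknown order are positive have the same dual feasible bases. We determine the multivariate problems with the corresponding property. The support is any finite product grid, the known power moments form any down-closed set, and a sign is prescribed for the divided differences of each minimal unknown order. Up to two elementary reductions there are four families. Three are known: the Chebyshev–Markov problems, the comonotone coupling and the curtain coupling. The fourth appears to be new. It concerns two random variables whose marginal distributions and two regression functions are known, and the maximization of the expectation of a function with positive divided differences of order $(2,2)$. Its dual feasible bases are the vertex sets of the crossing-free dissections of a rectangle that have one segment on each grid line. For arbitrary bivariate laws with finite second moments we prove that a unique law with the given marginals and regressions maximizes $E[g(X)h(Y)]$ for all square integrable convex $g,h$. Outside the four families, no further sign conditions on divided differences give a common optimal distribution for all moment data and all grids of the given size.

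**Keywords:** Discrete moment problem, Dual feasible basis, Higher order convexity, Extremal coupling, Floorplan, Expectation bounds

## 1 Introduction

Let $X=(X_1,\dots,X_s)$ be a random vector with values in $Z=Z_1\times\dots\times Z_s$, where $Z_j=\{z_{j0}<\dots<z_{jn_j}\}$. Let $Q$ be the set of integer vectors $\alpha$ with $0\le\alpha_j\le n_j$. The monomials $z^\alpha$, $\alpha\in Q$, form a basis of the functions on $Z$. Suppose that the moments $\mu_\alpha=E[X^\alpha]$ are known for $\alpha\in H$, where $H\subset Q$ is nonempty and down-closed. The multivariate discrete moment problem is

$$
\min\sum_{z\in Z}f(z)p(z)\quad\text{subject to}\quad\sum_{z\in Z}z^\alpha p(z)=\mu_\alpha\ \ (\alpha\in H),\qquad p\ge0. \tag{1}
$$

Maximization is included by changing the sign of $f$. Binomial moments of the same orders give an equivalent problem.

Let $\Pi_H$ be the span of the $z^\alpha$, $\alpha\in H$. A basis of (1) is a set $B\subset Z$ on which every $f$ has a unique interpolant $L_Bf\in\Pi_H$. It is dual feasible if $f\ge L_Bf$ on $Z$, and then

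$$
E[f(X)]\ge E[L_Bf(X)]. \tag{2}
$$

The right hand side depends only on the known moments. The bound is sharp when $B$ is also primal feasible.

For $s=1$ and $H=\{0,\dots,m\}$, Prékopa (1990) described all dual feasible bases when $f$ has positive divided differences of order $m+1$. They do not depend on $f$, so one distribution gives the sharp bound for all such functions. Prékopa (1992, 1998) began the search for a multivariate counterpart. Nagy and Prékopa (2000) considered

$$
H=\{\alpha:|\alpha|\le m\}\cup\{ke_j:k\le m_j,\ j=1,\dots,s\},\qquad m\le m_j\le n_j, \tag{3}
$$

where $|\alpha|=\sum\alpha_j$ and $e_j$ is the $j$th unit vector. They constructed families of dual feasible bases under sign conditions on divided differences, and Mádi-Nagy (2009) continued this work. These families do not contain all dual feasible bases, and in general they do not give sharp bounds.

We determine when a complete structure theorem of the univariate kind exists. Prescribe a sign for the divided differences of each minimal order outside $H$. We ask whether all functions having these signs strictly have the same dual feasible bases. Variables in which $f$ is assumed monotone or concave can be moved to the ends of their ranges, and variables that occur in none of the minimal orders can be conditioned on. After these reductions the answer is affirmative in exactly four cases (Theorem 7.1).

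1. There is at most one minimal unknown order $\alpha$, and $0<\alpha_j<n_j$ for at most one $j$.
2. Exactly the univariate marginals are known, and $f$ is submodular after some axes are reversed.
3. There are two variables, the marginals and one regression function are known, and the minimal unknown order $(1,2)$ has either sign.
4. There are two variables, the marginals and both regression functions are known, and the differences of order $(2,2)$ are negative.

The first case comprises the discrete Chebyshev–Markov problem and its version with upper bounds on the probabilities; see Krein and Nudelman (1977). The second goes back to Lorentz (1953), Hoffman (1963) and Tchen (1980). The third is solved by the curtain and shadow couplings of Beiglböck and Juillet (2016, 2021); see also Henry-Labordère and Touzi (2016). The reduction to end points is that of Madansky (1959) and Frauendorfer (1988).

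The fourth case and the completeness of the list are, to our knowledge, new. Bivariate stochastic orders of the kind occurring in the fourth case were studied by Denuit, Lefèvre and Mesfioui (1999). Our description of an optimizer by a forbidden configuration follows the example of Beiglböck and Juillet (2016).

Section 2 contains the definitions and the reductions. In Section 3 we solve the bivariate cases, and in Section 4 we extend the new case to arbitrary laws with finite second moments. Sections 5 and 6 treat problems with one and with several minimal unknown orders. The classification is assembled in Section 7, and Section 8 gives examples.

## 2 Higher Order Convex Functions and Extremal Distributions

For a signed measure $\sigma$ on $Z$ write $\sigma(f)=\sum\sigma(z)f(z)$. A *subgrid of order* $\alpha$ is a set $A=A_1\times\dots\times A_s\subset Z$ with $|A_j|=\alpha_j+1$. It is a *cell* if each $A_j$ consists of consecutive points of $Z_j$. The divided difference on $A$ is

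$$
[A;f]=w_A(f),\qquad w_A(z)=\prod_{j=1}^s\ \prod_{t\in A_j\setminus\{z_j\}}\frac1{z_j-t}\quad(z\in A),
$$

with $w_A=0$ off $A$.

Let $G$ be the set of minimal elements of $Q\setminus H$. We call them the *corners*. Let $K$ be the space of signed measures that annihilate $\Pi_H$. A set is *independent* if it supports no nonzero element of $K$. Thus a basis is an independent set of $|H|$ points.

We use the following standard consequences of the univariate theory and Newton's formula.

- **(F1)** The weight $w_A$ is positive at the largest point of $A$ and changes sign between neighbouring points of $A$.
- **(F2)** If $A$ has order $\alpha$, then $[A;z^\beta]=0$ unless $\beta\ge\alpha$, and $[A;z^\alpha]=1$.
- **(F3)** Every divided difference of order $\alpha$ is a convex combination of those on the cells of order $\alpha$. For a fixed $\alpha$, the latter can be prescribed arbitrarily.
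- **(F4)** The space $K$ is spanned by the $w_A$ whose order belongs to $G$.
- **(F5)** Enumerate each $Z_j$ in any order as $t_{j0},t_{j1},\dots$. The common zero set in $Z$ of the polynomials $\prod_j\prod_{k<\alpha_j}(z_j-t_{jk})$, $\alpha\in G$, is a basis.

**Definition 2.1** Let $\varepsilon_\alpha\in\{1,-1\}$, $\alpha\in G$. The function $f$ is *$\varepsilon$-convex* if $\varepsilon_\alpha[A;f]\ge0$ for all $\alpha\in G$ and all subgrids $A$ of order $\alpha$. We denote the cone of these functions by $C$, and the set on which all the inequalities are strict by $C^\circ$.

The set $C^\circ$ is open and convex. By (F2) it contains $\sum_{\alpha\in G}\varepsilon_\alpha z^\alpha$, so its closure is $C$. Reversing the $j$th axis multiplies $\varepsilon_\alpha$ by $(-1)^{\alpha_j}$.

**Definition 2.2** The problem $(Z,H,\varepsilon)$ is *complete* if all $f\in C^\circ$ have the same dual feasible bases. A distribution is *extremal* if, among the distributions with the same known moments, it minimizes the expectation of every $f\in C$.

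**Theorem 2.1** *The following are equivalent.*

(a) *The problem is complete.*

(b) *Every feasible moment vector has an extremal distribution.*

(c) *For every $f\in C^\circ$ and every feasible moment vector, (1) has a unique optimal solution.*

*If they hold, a basis is dual feasible for the functions in $C^\circ$ if and only if the uniform distribution on it is extremal.*

**Proof.** Assume (a), and take a basis that is primal feasible and dual feasible for one $f\in C^\circ$. It is dual feasible for all of $C^\circ$ and, by continuity, for all of $C$. This gives (b).

Assume (b). Let $p$ be optimal for $f\in C^\circ$, and let $p_*$ be extremal with the same moments. The linear functional $p-p_*$ is nonnegative on $C$ and vanishes at the interior point $f$. Hence $p=p_*$, which gives (c).

Assume (c), and let $B$ be dual feasible for $f\in C^\circ$. Then $f>L_Bf$ off $B$. Otherwise the zero set of $f-L_Bf$ would be dependent, and the uniform distribution on it would be one of several optimal solutions. So the set of $f\in C^\circ$ for which $B$ is dual feasible is open as well as closed in the connected set $C^\circ$. This gives (a).

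The last assertion follows from complementary slackness. □

Call a corner $\alpha$ *elementary* if $\alpha=e_j$, or if $\alpha=2e_j$ and $\varepsilon_\alpha=-1$. For each corner $e_j$, replace $Z_j$ by its smallest point if the sign is $1$ and by its largest point otherwise. For each elementary corner $2e_j$, replace $Z_j$ by its two end points. We call the result the *reduced problem*. It has the same $H$, and its corners are the nonelementary corners of the original problem.

**Theorem 2.2** *A problem and its reduced problem have the same feasible moment vectors and the same extremal distributions. In particular, one is complete if and only if the other is.*

**Proof.** Transform a distribution $p$ one coordinate at a time. For a corner $e_j$, move the mass to the retained point. For an elementary corner $2e_j$, split each atom between the two end points, keeping its mean. The resulting $\bar p$ has the same moments of orders in $H$ and of the orders of the nonelementary corners. Also $\bar p(f)\le p(f)$ for $f\in C$, with strict inequality if $f\in C^\circ$ and $\bar p\ne p$. Thus extremal distributions live on the reduced grid, and only competitors on that grid need be considered. Finally, every $\varepsilon$-convex function on the reduced grid extends to an element of $C$, by making it constant or affine in the reduced variables. □

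The second reduction is immediate. Call $z_j$ *idle* if $\alpha_j=0$ for all $\alpha\in G$. Then both the constraints and the definition of $C$ split over the slices on which $z_j$ is constant. A distribution is extremal if and only if its conditional distributions on these slices are.

## 3 A Structure Theorem in the Bivariate Case

In this section $s=2$, and we write $(x,y)$ and $(X,Y)$ for the variables. We assume that

$$
G=\{(a,b)\},\qquad a,b\in\{1,2\},\qquad\varepsilon=-1. \tag{4}
$$

If $a$ or $b$ equals $1$, the other sign is obtained by reversing that axis. The space $\Pi_H$ is spanned by the functions $g(x)y^l$ with $l<b$ and $x^kh(y)$ with $k<a$. For $a=b=2$ we therefore know the two marginal distributions, $E[Y\mid X]$ and $E[X\mid Y]$.

**Definition 3.1** A point $(u,v)\in Z$ is a *crossing* of $S\subset Z$ if $S$ contains

- a point $(x',v)$ with $x'>u$ and, if $a=2$, a point $(x'',v)$ with $x''<u$;
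- a point $(u,y')$ with $y'>v$ and, if $b=2$, a point $(u,y'')$ with $y''<v$.

The point $(u,v)$ need not belong to $S$.

**Theorem 3.1** *Under (4), the following properties of a distribution $p$ are equivalent.*

(a) *It is extremal.*

(b) *It is optimal for some $f\in C^\circ$.*

(c) *Its support has no crossing.*

*Consequently the problem is complete.*

**Proof.** Clearly (a) implies (b).

The $a+b$ points that witness a crossing span a subgrid $A$ of order $(a,b)$. By (F1) they are exactly the points where $w_A<0$. If they belong to the support of $p$, then $p+\tau w_A$ is feasible for small $\tau>0$. It has a smaller objective value for every $f\in C^\circ$. Hence (b) implies (c).

Assume (c). Let $p'$ have the same moments as $p$, and put $\sigma=p'-p\in K$. Every point where $\sigma<0$ belongs to the support of $p$. Define

$$
k_u(x)=(x-u)_+^{a-1},\qquad l_v(y)=(y-v)_+^{b-1},\qquad U(u,v)=\sigma(k_ul_v),\quad(u,v)\in Z,
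$$

where $(t)_+^0$ is the indicator of $t>0$. We have $U(u,v)=0$ if $u$ is the last point of $Z_1$. If $a=2$, this also holds for the first point, since $k_ul_v\in\Pi_H$ there. The same statements hold for $v$.

We claim that $U\le0$. Otherwise choose a maximum point $(u,v)$ of $U$ that is minimal in the coordinatewise order, and put

$$
V=\sum_y\sigma(u,y)\,l_v(y).
$$

Let $u^-,u^+$ be the neighbours of $u$. If $a=2$, then $u$ is an inner point and

$$
V=\frac{U(u^+,v)-U(u,v)}{u^+-u}-\frac{U(u,v)-U(u^-,v)}{u-u^-}<0. \tag{5}
$$

If $a=1$, then $V=U(u^-,v)-U(u,v)<0$, where the first term is read as $\sigma(l_v)=0$ when $u$ is the first point.

In both cases $\sigma(u,y')<0$ for some $y'>v$. If $b=2$, then $\sum_y\sigma(u,y)(y-v)=0$, so that also $V=\sum_y\sigma(u,y)(v-y)_+$. Hence $\sigma(u,y'')<0$ for some $y''<v$. Exchanging the roles of the variables, we find that $(u,v)$ is a crossing of the support of $p$. This proves the claim.

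Omit the boundary values of $u$ and $v$ listed above. Each remaining function $k_ul_v$ has a positive divided difference on one cell of order $(a,b)$ and zero on the others, and every cell occurs once. Thus every $f\in C$ equals $\sum c_{uv}k_ul_v$ modulo $\Pi_H$, with $c_{uv}\le0$. It follows that $\sigma(f)=\sum c_{uv}U(u,v)\ge0$, which is (a).

Since optimal solutions exist, Theorem 2.1 gives completeness. □

For $(a,b)=(1,1)$ and $(1,2)$ we have recovered the comonotone and left-curtain couplings. For the rest of this section let $a=b=2$.

**Definition 3.2** A *floorplan* on $Z$ consists of $n_1+n_2+2$ segments of positive length, one on each vertical and each horizontal grid line, with the following properties. The four outer segments are the sides of the rectangle spanned by $Z$. Each end of every other segment lies in the relative interior of a perpendicular segment. No two segments have a common relative interior point. The *vertices* of the floorplan are the end points of its segments.

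Such dissections are also called generic rectangulations; see Reading (2012).

**Theorem 3.2** *Let $a=b=2$, and let all divided differences of $f$ of order $(2,2)$ be negative. A set is a dual feasible basis of (1) if and only if it is the vertex set of a floorplan on $Z$.*

**Proof.** We have $|H|=2n_1+2n_2$. A set without crossings is independent, because all distributions on it are extremal and the extremal distribution with given moments is unique. By Theorems 2.1 and 3.1, the dual feasible bases are therefore the sets of $2n_1+2n_2$ points without crossings.

A floorplan has $4+2(n_1+n_2-2)$ vertices. Each vertex belongs to the segments of both grid lines through it. A crossing of the vertex set would thus be a relative interior point of two segments, which is excluded.

Conversely, let $B$ be a basis without crossings. Each grid line contains at least two points of $B$. Otherwise a nonzero function that is affine on this line and zero elsewhere would belong to $\Pi_H$ and vanish on $B$. On each line take the convex hull of its points of $B$.

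These segments have $|B|+4$ ends in all. As there is no crossing, each point of $B$ is an end of at least one of its two segments. Hence exactly four points are ends of both. The ends of the bottom and top segments have this property, and so do the ends of the left and right segments. The four points are therefore the corners of the rectangle. Every other end lies in the relative interior of the perpendicular segment, and we have a floorplan. □

The independence of these sets is related to results on planar bipartite graphs in generic position (Kalai, Nevo and Novik (2016)) and on splines over T-meshes (Deng, Chen and Feng (2006)).

The sharp bounds also satisfy a difference equation. Let $\Delta_1W(u,v)$ be the change of slope of $W(\cdot,v)$ at $u$, as in (5), and define $\Delta_2$ similarly. The functions

$$
r_1(u,v)=\big(E[(Y-v)1_{\{X=u\}}]\big)_+,\qquad r_2(u,v)=\big(E[(X-u)1_{\{Y=v\}}]\big)_+
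$$

are known from the data. So is $E[(X-u)_+(Y-v)_+]$ when $(u,v)$ is on the boundary of the grid.

**Corollary 3.3** *Let $a=b=2$ and let the data be feasible. The sharp upper bound $W(u,v)$ for $E[(X-u)_+(Y-v)_+]$ is the unique function on $Z$ that has these boundary values and satisfies*

$$
\min\{\Delta_1W-r_1,\ \Delta_2W-r_2\}=0 \tag{6}
$$

*at the inner points.*

**Proof.** Under the extremal distribution, $\Delta_1W(u,v)=E[(Y-v)_+1_{\{X=u\}}]\ge r_1(u,v)$. The inequality is strict if and only if the support has points both above and below $(u,v)$ on its vertical line. Together with the symmetric statement, this shows that (6) expresses the absence of crossings.

Let $W,W'$ be two solutions, and suppose that $W'-W$ has a positive maximum. At a minimal maximum point, $r_i\le\Delta_iW'<\Delta_iW$ for $i=1,2$. This contradicts (6). □

## 4 Bounds When Arbitrary Marginals and Both Regression Functions Are Known

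Let $\mathcal M$ be the set of laws on $\mathbb R^2$ with given marginals $\lambda_1,\lambda_2$ and given regression functions $E[Y\mid X]$, $E[X\mid Y]$. For $\pi\in\mathcal M$, let $\pi_x$ be the conditional law of $Y$ given $X=x$, and $\pi^y$ that of $X$ given $Y=y$. Let $I(x)$ and $J(y)$ be the interiors of the convex hulls of their supports.

We call $\pi$ *cross-free* if there are Borel sets $M_1,M_2$ with $\lambda_i(M_i)=1$ such that no $(x,y)\in M_1\times M_2$ satisfies both $y\in I(x)$ and $x\in J(y)$.

**Theorem 4.1** *Suppose that $\mathcal M$ is nonempty and that $\lambda_1,\lambda_2$ have finite second moments. Then $\mathcal M$ contains exactly one cross-free law. It is the unique element of $\mathcal M$ that maximizes $E[g(X)h(Y)]$ simultaneously for all convex $g,h:\mathbb R\to\mathbb R$ with $g\in L^2(\lambda_1)$, $h\in L^2(\lambda_2)$.*

**Proof.** *Existence.* Put $\phi(t)=\sqrt{1+t^2}$. By uniform integrability, $\mathcal M$ is weakly compact and $E[\phi(X)\phi(Y)]$ is continuous on it. Let $\pi$ be a maximizer.

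Fix bounded open intervals $D_1,D_2$ with rational end points, and a positive integer $k$. Let $A_1$ be the set of $x\in D_1$ for which $\pi_x$ has a finite mean and gives mass at least $1/k$ to each component of $\mathbb R\setminus D_2$. Define $A_2\subset D_2$ symmetrically. Suppose that $\lambda_1(A_1)\lambda_2(A_2)>0$.

For $(x,y)\in A_1\times A_2$, mix the normalized restrictions of $\pi_x$ to the two components so that the mixture $\rho''_{xy}$ has mean $y$. Then $\rho''_{xy}\le k\pi_x$ and $\rho''_{xy}\ne\delta_y$. In the same way obtain $\rho'_{xy}\le k\pi^y$ with mean $x$. Put

$$
\sigma=\int_{A_1}\int_{A_2}(\rho'_{xy}-\delta_x)\otimes(\rho''_{xy}-\delta_y)\,d\lambda_2(y)\,d\lambda_1(x).
$$

Each of the two negative terms is bounded in absolute value by $k\pi$. Each factor annihilates affine functions. Hence $\pi+\sigma/(2k)\in\mathcal M$. But $\sigma(\phi\otimes\phi)>0$ by strict convexity, a contradiction.

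So one of $A_1,A_2$ is a null set. Remove these countably many null sets from the two axes. Any pair with $y\in I(x)$ and $x\in J(y)$ belongs to $A_1\times A_2$ for some $D_1,D_2,k$. Thus $\pi$ is cross-free.

*Optimality.* Let $\pi\in\mathcal M$ be any cross-free law, let $\pi'\in\mathcal M$, and put

$$
U(u,v)=\int(x-u)_+(y-v)_+\,d(\pi'-\pi).
$$

Let $\kappa_u(x)=(x-u)_+$ for $u\ge0$ and $\kappa_u(x)=(u-x)_+$ for $u<0$. The constraints give $U(u,v)=(\pi'-\pi)(\kappa_u\otimes\kappa_v)$. Since $0\le\kappa_u(x)\le(|x|-|u|)_+$, the continuous function $U$ tends to $0$ at infinity.

Suppose that $U$ has a positive value. Put $\Phi_i(t)=\int(z-t)_+\,d\lambda_i(z)$. For a large closed square and then a small $\delta>0$, all maximum points of

$$
U(u,v)+\delta\Phi_1(u)+\delta\Phi_2(v)
$$

on the square are interior. Choose one, $(u,v)$, with the smallest coordinate sum. With $V(x)=\int(y-v)_+\,d(\pi'_x-\pi_x)$ we have

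$$
U(t,v)+\delta\Phi_1(t)=\int(x-t)_+\,(V(x)+\delta)\,d\lambda_1(x).
$$

If $V+\delta\ge0$ held $\lambda_1$-almost everywhere on $(u-\delta,u+\delta)$, this function of $t$ would be convex there. Having a local maximum at $u$, it would be constant near $u$, contrary to the choice of $(u,v)$.

Hence there is an $x\in M_1$ with $|x-u|<\delta$ and $V(x)<-\delta$, for which $\pi_x$ and $\pi'_x$ have the same mean $\bar y$. By Jensen's inequality for $\pi'_x$,

$$
\int(y-v)_+\,d\pi_x>\delta+(\bar y-v)_+.
$$

Therefore both $(y-v)_+$ and $(v-y)_+$ have $\pi_x$-integral greater than $\delta$, and $I(x)\supset[v-\delta,v+\delta]$. By symmetry there is a $y\in M_2$ with $|y-v|<\delta$ and $J(y)\supset[u-\delta,u+\delta]$. The pair $(x,y)$ contradicts the assumption on $\pi$. Thus $U\le0$.

Every convex function on $\mathbb R$ is an affine function plus an integral of the $\kappa_u$ against a positive measure. The terms of $E[g(X)h(Y)]$ that involve an affine part are constant on $\mathcal M$. Tonelli's theorem and $U\le0$ give the asserted inequality for the remaining term.

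*Uniqueness.* If $\pi'$ is also a simultaneous maximizer, in particular if it is cross-free, then $U=0$. Hence $\pi'-\pi=\partial_u^2\partial_v^2U=0$ in the sense of distributions. □

**Remark 4.1** Under the extremal law, almost every point is an end point of the conditional support on its vertical line or on its horizontal line. The law is thus concentrated on two graphs over the $x$-axis and two graphs over the $y$-axis.

## 5 Problems with One Corner

We return to finite grids in $s$ dimensions.

**Theorem 5.1** *Let $G=\{\alpha\}$, with sign $\varepsilon$.*

(a) *If $0<\alpha_j<n_j$ for at most one $j$, the problem is complete. A distribution is extremal if and only if its support contains none of the sets $\{\varepsilon w_A>0\}$, where $A$ has order $\alpha$.*

(b) *If $0<\alpha_j<n_j$ for at least two $j$, the problem is complete if and only if $\alpha=ae_i+be_j$ with $i\ne j$, $a,b\in\{1,2\}$, and $\varepsilon=-1$ in case $a=b=2$.*

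**Proof.** (a) If the support of $p$ contains $\{\varepsilon w_A>0\}$, subtracting a small multiple of $\varepsilon w_A$ improves $p$ for every $f\in C^\circ$.

For the converse we may assume that there are no idle variables and that $\alpha_j=n_j$ for $j\ge2$. Every $\sigma=p'-p\in K$ is then $\sigma_1\otimes w_{Z_2\times\dots\times Z_s}$, where $\sigma_1$ annihilates the polynomials of degree less than $\alpha_1$. A vector in a subspace is a sum of vectors of minimal support in that subspace whose nonzero components have the same signs as its own (Rockafellar (1969)). For $\sigma_1$ these are multiples of univariate divided differences. Hence $\sigma=\sum c_A\varepsilon w_A$ with no cancellation of signs. If some $c_A$ is negative, then $\sigma<0$ on $\{\varepsilon w_A>0\}$, so this set lies in the support of $p$. If that is excluded, all $c_A\ge0$ and $p$ is extremal. Completeness follows from Theorem 2.1.

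(b) The listed cases are complete by Theorem 3.1. Consider any other case. Let $x,y$ be two variables with $0<\alpha_j<n_j$, with exponents $a\le b$. Then $\alpha$ has a third nonzero component, or $b\ge3$, or $a=b=2$ and $\varepsilon=1$. If $a=1$, reverse the $x$-axis if necessary so that $\varepsilon=(-1)^{b+1}$.

Let $Z'$ consist of the first $a+2$ points of the $x$-axis, the first $b+2$ points of the $y$-axis, and the first $\alpha_j+1$ points of every other axis. Put $w=w_{Z'}$. We claim that there are points $z^0,z^1,z^2\in Z'$ at which $w$ has the signs $\varepsilon,-\varepsilon,\varepsilon$, such that

$$
x^0<x^1<x^2,\qquad y^0<y^1<y^2,
$$

and $x^0,x^2$ are the extreme $x$-values of $Z'$. We specify them by their $(x,y)$-subscripts.

- If $\alpha$ has a third nonzero component, take $(0,0)$, $(1,1)$, $(a+1,b+1)$, and adjust the signs by the third variable.
- Otherwise, if $a=1$, then $b\ge3$. Take $(0,0)$, $(1,2)$, $(2,4)$.
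- Otherwise $a\ge2$. Choose $j_0\in\{0,1\}$ and $j_2\in\{b,b+1\}$ so that $(0,j_0)$ and $(a+1,j_2)$ have sign $\varepsilon$. Then $j_2-j_0\ge2$. This is clear for $b\ge3$, and for $a=b=2$, $\varepsilon=1$ we get $j_0=0$, $j_2=3$. One of $(1,j_0+1)$ and $(2,j_0+1)$ has sign $-\varepsilon$.

Normalize the $x$-axis so that $x^0=0$, $x^1=\theta$, $x^2=1$. Define a function $r\ge0$ on $Z'$, supported on the three points, by

$$
(rw)(z^0)=\varepsilon(1-\theta),\qquad(rw)(z^1)=-\varepsilon,\qquad(rw)(z^2)=\varepsilon\theta. \tag{7}
$$

A subgrid $A\subset Z'$ of order $\alpha$ omits one $x$-value $u$ and one $y$-value $v$, and $w_A=(x-u)(y-v)w$. Therefore

$$
\varepsilon[A;r]=(1-\theta)u\,(y^1-y^0)+\theta(1-u)(y^2-y^1)>0. \tag{8}
$$

By (F3) there is an $f\in C^\circ$ that agrees with $r$ on $Z'$ modulo $\Pi_H$.

Let $p$ be uniform on $Z'\setminus\{z^0,z^1,z^2\}$. All univariate marginals are known, so every distribution with the moments of $p$ lives on $Z'$. As $r\ge0$ and $p(r)=0$, the distribution $p$ is optimal for $f$. The elements of $K$ supported on $Z'$ form the four-dimensional space

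$$
\{qw:\ q\in\operatorname{span}(1,x,y,xy)\}. \tag{9}
$$

Some nonzero element of it vanishes at the three points. So $p$ is not the only optimal solution, and Theorem 2.1 shows that the problem is not complete. □

## 6 Problems with Several Corners

A set $F\subset G$ will be called *compatible* if every feasible moment vector has a distribution that minimizes all $E[\varepsilon_\alpha X^\alpha]$, $\alpha\in F$, at once. Subsets of compatible sets are compatible.

**Theorem 6.1** *Suppose that $|G|\ge2$ and that no corner is elementary. The following are equivalent.*

(a) *The problem is complete.*

(b) *The set $G$ is compatible.*

(c) *There are a set $T$ of at least three subscripts and signs $\eta_j$ such that $G=\{e_i+e_j:i,j\in T,\ i<j\}$ and $\varepsilon_{e_i+e_j}=-\eta_i\eta_j$.*

We need four lemmas. The second and third are analogues of deletion and contraction in matroid theory. By an *$\alpha$-polynomial* we mean an element of $c\,\varepsilon_\alpha z^\alpha+\Pi_H$, with $c>0$, that is nonnegative on $Z$. Zero sets are taken in $Z$.

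**Lemma 6.2** *The set $F$ is compatible if and only if the following holds. Whenever $R\in\sum_{\alpha\in F}c_\alpha\varepsilon_\alpha z^\alpha+\Pi_H$ is nonnegative on $Z$ and all $c_\alpha>0$, there is for each $\alpha\in F$ an $\alpha$-polynomial that vanishes on the zero set of $R$.*

**Proof.** Let $F$ be compatible. We may assume that $R$ has zeros. The uniform distribution $p$ on them minimizes the expectation of $R$. Comparison with a simultaneous minimizer shows that $p$ minimizes each of the terms. Linear programming duality gives the required polynomials.

Conversely, let $p$ be optimal for $\sum_F\varepsilon_\alpha z^\alpha$. Duality gives an $R$ that vanishes on its support. The resulting $\alpha$-polynomials show that $p$ is optimal for each term. □

**Lemma 6.3** *Let $G$ be compatible, $ke_j\in H$ and $k<n_j$. Then $Z_j$ can be replaced by a subset of $k+1$ points so that the remaining corners, those with $\alpha_j\le k$, are compatible.*

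**Proof.** For either prescribed sign of the leading coefficient there is a polynomial $u(z_j)\ge0$ on $Z_j$, of degree $k+1$, with $k+1$ zeros in $Z_j$. Take as zeros the first $k+1$ points, or the first $k$ points and the last one. The order $(k+1)e_j$ is in $H$ or is a corner, and in the second case we use the sign of that corner.

If the data come from a distribution on $\{u=0\}$, a simultaneous minimizer has $E[u(X_j)]=0$ and lives on the same set. On this set $\Pi_H$ restricts to the span of its monomials with $\alpha_j\le k$. □

**Lemma 6.4** *Let $F$ be compatible, $|F|\ge2$, and $0\ne\gamma\le\alpha$ for all $\alpha\in F$. Then $F-\gamma$ is compatible in a problem with sizes $n_j-\gamma_j$ and moment set $H'=\{\beta\ge0:\beta+\gamma\in H\}$. The signs of these corners can be all kept or all reversed, as we choose.*

**Proof.** It is enough to treat $\gamma=e_j$. Delete the first point $t$ of $Z_j$, and let $R'$ be as in Lemma 6.2 for the smaller problem. Then $R=(z_j-t)R'$ is as in Lemma 6.2 for the original one. An $\alpha$-polynomial that vanishes on the zeros of $R$ vanishes on the slice $z_j=t$. As its exponents belong to $Q$, it is divisible by $z_j-t$. The quotient lies in $c\,\varepsilon_\alpha z^{\alpha-e_j}+\Pi_{H'}$, is nonnegative on the smaller grid, and vanishes on the zeros of $R'$. To reverse the signs, delete the last point $t$ instead and use $t-z_j$. □

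The corners of $H'$ are the minimal vectors among $(\alpha-\gamma)_+$, $\alpha\in G$.

**Lemma 6.5** *Let $P_\alpha$, $\alpha\in F$, be $\alpha$-polynomials whose common zero set $S$ is independent, and let $z^\circ\in S$. Suppose that for each $\alpha\in F$ some $\sigma_\alpha\in K$ is nonnegative off $S$, vanishes where $P_\alpha>0$, and is positive at $z^\circ$. Then $F$ is not compatible.*

**Proof.** Let the signed measure $\pi$ equal $-1$ at $z^\circ$, a large number $M$ on the rest of $S$, and $0$ elsewhere. The measures $\pi+\sigma_\alpha/\sigma_\alpha(z^\circ)$ are nonnegative and have the moments of $\pi$. After normalization they show that each $P_\alpha$ has minimum expectation $0$. A simultaneous minimizer would live on $S$. By independence it would be a positive multiple of $\pi$, which is impossible. □

We also use the following construction. For an order $\rho\ne0$ and a sign $\eta$, let

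$$
N_\rho^\eta=\prod_j\prod_{k<\rho_j}(z_j-z_{jk})
$$

if $\eta=1$. If $\eta=-1$, choose one $j$ with $\rho_j>0$ and replace the last factor in that variable by $z_{jn_j}-z_j$. We regard $N=N^\eta_\rho$ as a function of the variables that occur in it. It is nonnegative on their grid and has leading term $\eta z^\rho$.

Choose a point $z^*$ with $N(z^*)>0$. The roots of the factors and the coordinates of $z^*$ span a subgrid $A$ of order $\rho$. We call $\omega=\eta w_A$ the *measure of $N$*. Since $N$ vanishes on $A\setminus\{z^*\}$ and $\omega(N)=1$, we have $\omega(z^*)>0$. By (F1), $\omega$ is negative somewhere. It is positive at a second point unless $\rho$, with the sign $\eta$, is elementary.

**Proof of Theorem 6.1.** Assume (c). After conditioning on the idle variables and reversing the axes with $\eta_j=-1$, the data are the univariate marginals. Each $f\in C^\circ$ then satisfies $f(z\vee z')+f(z\wedge z')<f(z)+f(z')$ for incomparable $z,z'$. So an optimal distribution lives on a chain, and its distribution function is the minimum of the marginal ones. Theorem 2.1 gives (a).

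Statement (a) implies (b), because $\varepsilon_\alpha z^\alpha\in C$.

Assume (b). Let $\nu$ be minimal among the vectors $\alpha\vee\beta$, where $\alpha,\beta$ are distinct corners. We first prove:

> $(*)$ The vector $\nu$ equals $e_i+e_j+e_l$ for three distinct subscripts. The corners below it are $e_i+e_j$, $e_i+e_l$, $e_j+e_l$, and the product of their signs is $-1$.

Call a corner *pure* if it is a multiple of a unit vector. If $\nu_je_j\in H$, use Lemma 6.3 to arrange that $n_j=\nu_j$. Otherwise $\nu_je_j$ is a pure corner and all other corners have a smaller $j$th component. We may therefore assume that $G$ consists of the corners below $\nu$. Any two of them have join $\nu$.

*Step 1: $G$ cannot have exactly two elements.* Let $G=\{\alpha,\beta\}$ and $\gamma=\alpha\wedge\beta$.

If $\gamma\ne0$, choose $i$ with $\gamma_i>0$, and name the corners so that $\beta_i\le\alpha_i$. If $\gamma\ne e_i$, apply Lemma 6.4 with $\gamma-e_i$, choosing the signs so that the new $\varepsilon_\alpha$ is $1$. Thus we may assume that either $\gamma=0$, or $\gamma=e_i$, $\beta=e_i+\beta'$ and $\alpha$ is not elementary. In the second situation $\beta'\ne0$ has no variable in common with $\alpha$.

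Write $x$ for the variables of $\alpha$ and $y$ for the other variables of $\beta$. All remaining axes are single points. There are three cases.

*Case 1: $\gamma=0$.* Put $P_\alpha=N_\alpha^{\varepsilon_\alpha}(x)$ and $P_\beta=N_\beta^{\varepsilon_\beta}(y)$, with measures $\omega,\omega'$. Their common zero set is a basis by (F5). Neither corner is elementary, so there are zeros $x^\circ$ of $P_\alpha$ and $y^\circ$ of $P_\beta$ with $\omega(x^\circ)>0$ and $\omega'(y^\circ)>0$. Lemma 6.5 applies with

$$
z^\circ=(x^\circ,y^\circ),\qquad\sigma_\alpha=\delta_{x^\circ}\otimes\omega',\qquad\sigma_\beta=\omega\otimes\delta_{y^\circ}.
$$

*Case 2: $\gamma=e_i$ and $\alpha$ is not pure.* Put $P_\alpha=N_\alpha^{\varepsilon_\alpha}(x)$, adjusting the sign, if necessary, in a variable other than $x_i$. Then $x_i-z_{i0}$ is one of its factors. Put $P_\beta=(x_i-z_{i0})N_{\beta'}^{\varepsilon_\beta}(y)$. The common zero set $S$ is again a basis. Let $\omega,\omega'$ be the measures of the two polynomials $N$, with distinguished points $x^*,y^*$.

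The sign of $\omega$ alternates in a second variable, so there is an $x^\circ$ with $x_i^\circ=z_{i0}$ and $\omega(x^\circ)>0$. Let $x'$ be its neighbour in direction $i$ in the support of $\omega$. Then $\omega(x')<0$, and both $x^\circ$ and $x'$ differ from $x^*$. Choose $y^\circ$ with $\omega'(y^\circ)<0$, and put

$$
\sigma_\alpha=(\delta_{x'}-\delta_{x^\circ})\otimes\omega',\qquad\sigma_\beta=\omega\otimes\delta_{y^\circ}.
$$

Both belong to $K$ and are positive at $(x^\circ,y^\circ)\in S$. Off $S$ they charge only $(x',y^*)$ and $(x^*,y^\circ)$, respectively, and with positive mass. Lemma 6.5 applies.

*Case 3: $\gamma=e_i$ and $\alpha=ae_i$.* Here $a\ge2$, and $a\ge3$ if $\varepsilon_\alpha=-1$. Denote the points of the $x$-axis by $x_0<\dots<x_n$. Let $A$ be the set of the $a$ zeros of $N_\alpha^{\varepsilon_\alpha}$. If $\varepsilon_\alpha=1$, put $t=x_{a-1}$ and $\varphi=0$. If $\varepsilon_\alpha=-1$, put

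$$
t=x_{a-2},\qquad\varphi(x)=(x-t)\prod_{k<a-2}\frac{x-x_k}{x_n-x_k}.
$$

In both cases let $\psi=\varphi-(x-t)$. These polynomials have degree less than $a$. On $A$ we have $\varphi=(x-t)_+$ and $\psi=(t-x)_+$. At the grid point $x'$ that follows $t$ we have $\psi(x')<0$.

Put $v^\pm=N_{\beta'}^{\pm\varepsilon_\beta}(y)$ and

$$
P=\varphi v^++\psi v^-\in\varepsilon_\beta z^\beta+\Pi_H.
$$

We have $P\ge0$ for $x\in A$, so $R=P+MN_\alpha^{\varepsilon_\alpha}\ge0$ on the grid for large $M$. By Lemma 6.2 there is an $h\in\Pi_H$ such that $P+h\ge0$ and $h$ vanishes at all zeros of $P$ with $x\in A$.

In particular $h(t,y)=0$ for all $y$. A monomial of $\Pi_H$ that is divisible by $y^{\beta'}$ does not contain $x$. Hence $h=h-h(t,\cdot)$ has no such monomial. For each other $x\in A$, the function $h(x,\cdot)$ vanishes on the zero set of $v^+$ or of $v^-$, so it is zero by (F5). As the degree of $h$ in $x$ is less than $a$, we get $h=0$. Thus $P\ge0$ everywhere.

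There is, however, a $y$ with $v^+(y)=0<v^-(y)$, for otherwise (F5) would give $v^++v^-=0$. For this $y$ we have $P(x',y)<0$, a contradiction.

*Step 2: at least three corners.* There is now no pure corner, since the join of two other corners could not equal $\nu$. Hence $n_j=\nu_j$ for all $j$. The vectors $\nu-\alpha$, $\alpha\in G$, are nonzero and have pairwise disjoint supports. Take three of them, $d^1,d^2,d^3$, and put $\gamma=\nu-d^1-d^2-d^3$.

Apply Lemma 6.4 to the three corresponding corners if $\gamma\ne0$. We obtain a compatible problem on $Y_1\times Y_2\times Y_3$, where $Y_k$ is a grid of order $d^k$ in its own variables. Its only corners are $d^1+d^2$, $d^1+d^3$, $d^2+d^3$, with signs $\varepsilon_{12},\varepsilon_{13},\varepsilon_{23}$. If $\gamma\ne0$, we can arrange that the product $\chi$ of these signs is $1$. So $(*)$ follows if we exclude two possibilities: $\chi=1$; and $\chi=-1$ with some $|Y_k|\ge3$, say $|Y_3|\ge3$.

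Put $w_k=w_{Y_k}$. Under either possibility there are distinct $v_3,t_3\in Y_3$ for which $w_3(v_3)w_3(t_3)$ has sign $-\chi$. Choose $u_1\in Y_1$ and $u_2,v_2\in Y_2$ such that

$$
w_1(u_1)w_3(v_3),\qquad w_2(u_2)w_3(v_3),\qquad w_1(u_1)w_2(v_2)
$$

have the signs $\varepsilon_{13},\varepsilon_{23},\varepsilon_{12}$. Choose $t_1\in Y_1$ with $w_1(t_1)w_1(u_1)<0$.

The indicator functions of

$$
\{u_1\}\times Y_2\times\{v_3\},\qquad Y_1\times\{u_2\}\times\{v_3\},\qquad\{u_1\}\times\{v_2\}\times Y_3
$$

are $\alpha$-polynomials $P_{13},P_{23},P_{12}$ for the three corners. Their common zero set $S$ is independent. Indeed, by (F4) every element of $K$ has the form $w_1w_2w_3(q_1+q_2+q_3)$, where $q_k$ is a function on $Y_k$. If it vanishes on the three displayed sets, then each $q_k$ is constant and their sum is zero.

Consider

$$
\sigma=\varepsilon_{12}\,w_1\otimes w_2\otimes\delta_{t_3},\qquad\sigma'=\varepsilon_{23}\,\delta_{t_1}\otimes w_2\otimes w_3.
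$$

Off $S$ they charge only $(u_1,v_2,t_3)$ and $(t_1,u_2,v_3)$, respectively, and with positive mass. The first vanishes where $P_{13}$ or $P_{23}$ is positive, and the second vanishes where $P_{12}$ is positive. At any point $(t_1,y_2,t_3)\in S$ the product $\sigma\sigma'$ has the sign

$$
\varepsilon_{12}\varepsilon_{23}\cdot(-\varepsilon_{13})\cdot(-\chi)=1.
$$

For a suitable $y_2$ both are positive, and Lemma 6.5 gives a contradiction. This proves $(*)$.

*Step 3: the whole set $G$.* Return to the original problem. Below the join of any two corners there is a triangle of corners as in $(*)$.

Suppose that some corner $\alpha$ is not a sum of two distinct unit vectors. Choose a corner $\beta\ne\alpha$ for which $\alpha\vee\beta$ is minimal, and a subscript $j$ with $\beta_j>\alpha_j$. Every corner other than $\alpha$ below $\alpha\vee\beta$ has the same join with $\alpha$, and hence a positive $j$th component. This cannot hold for all three corners of a triangle.

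So $G$ is the edge set of a graph. By $(*)$, any two adjacent edges lie in a triangle, and the components are complete graphs. Two edges from different components would have no triangle below their join. Hence $G$ is the edge set of one complete graph, on a set $T$. Fix $i\in T$, and put $\eta_i=1$ and $\eta_j=-\varepsilon_{e_i+e_j}$ for $j\ne i$. The sign condition in $(*)$ gives (c). □

## 7 The Classification Theorem

**Theorem 7.1** *Let $Z$ be any finite product grid, $H\subset Q$ any nonempty down-closed set, and $\varepsilon$ any choice of signs on its corners. The problem is complete if and only if the corners and sizes of its reduced problem satisfy one of the following conditions.*

(A) *There is no corner, or there is one corner $\alpha$ and $0<\alpha_j<n_j$ for at most one $j$.*

(B) *The corners are the vectors $e_i+e_j$, $i<j$, with $i,j$ in a set of at least two subscripts, and $\varepsilon_{e_i+e_j}=-\eta_i\eta_j$ for some signs $\eta_j$.*

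(C) *The only corner is $e_i+2e_j$, where $i\ne j$.*

(D) *The only corner is $2e_i+2e_j$, where $i\ne j$, and its sign is $-1$.*

**Proof.** By Theorem 2.2 we may pass to the reduced problem. If there is no corner, the moments determine the distribution. Otherwise apply Theorem 5.1 or Theorem 6.1. □

In particular, completeness does not depend on the spacing of the support points.

Nagy and Prékopa (2000) also impose signs on some divided differences whose orders are not corners. Such assumptions do not enlarge the list, if the conclusion is to hold for all supports of a given size.

**Theorem 7.2** *Suppose that $(Z,H,\varepsilon)$ is not complete. Extend $\varepsilon$ to all of $Q$ in any way, and let $\hat C$ be the cone of functions with $\varepsilon_\gamma[A;f]\ge0$ for every $\gamma\in Q$ and every $A$ of order $\gamma$. Then, on some grid with the same sizes $n_j$, there is a feasible moment vector for which no distribution is optimal for all $f\in\hat C$. If the reduced problem has at least two corners, this holds on every grid with these sizes.*

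**Proof.** Suppose first that there are at least two nonelementary corners. By Theorem 6.1 and the proof of Theorem 2.2, they are not compatible. For small $\tau>0$, the polynomial $h=\sum_{\gamma\in H}\varepsilon_\gamma\tau^{|\gamma|}z^\gamma$ has strictly the prescribed signs in all orders of $H$, and its other differences vanish. Hence $\varepsilon_\alpha z^\alpha+Mh\in\hat C$ for each corner $\alpha$ and large $M$. As $h\in\Pi_H$, the assertion follows.

Now let $\alpha$ be the only nonelementary corner. We use the notation of the proof of Theorem 5.1(b) for the reduced problem. Choose the grid so that the three points $(x^k,y^k)$ are collinear for $\theta=\theta_0$, and let $\theta$ vary in a small closed interval around $\theta_0$. For small $\tau>0$ the function

$$
f_\tau=\sum_{\gamma\in Q}\varepsilon_\gamma\tau^{|\gamma|-|\alpha|}z^\gamma
$$

is interior to $\hat C$ on all these grids. For $q$ as in (9), put $\Lambda_\tau(q)=(qw)(f_\tau)$. By (F2), $\Lambda_\tau(q)$ tends to $\varepsilon$ times the coefficient of $xy$ in $q$ as $\tau\to0$, uniformly in $\theta$.

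The evaluations at the three points are linearly independent on $\operatorname{span}(1,x,y,xy)$. Their common kernel is spanned by the determinant $q_\theta(x,y)$ whose rows are the values of $(1,x,y,xy)$ at a variable point and at the three points. Its coefficient of $xy$ is, up to sign, the orientation determinant of the three points, which changes sign at $\theta_0$. Hence there are $\theta(\tau)\to\theta_0$ with $\Lambda_\tau(q_{\theta(\tau)})=0$.

For these values, $\Lambda_\tau$ is a linear combination of the three evaluations. At $\theta_0$ the right hand side of (8) is a positive constant. So the coefficients of the combination converge to a positive multiple of the values (7). For small $\tau$, therefore, $f_\tau$ agrees on $Z'$, modulo $\Pi_H$, with a nonnegative function supported on the three points.

As in Theorem 5.1, the reduced problem for $f_\tau$ has several optimal solutions. They are optimal in the original problem too. Since $f_\tau$ is interior to $\hat C$, the argument for (b)⇒(c) in Theorem 2.1 completes the proof. □

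**Corollary 7.3** *Let $H$ be given by (3), with $s\ge2$ and $m\ge1$. The problem is complete if and only if all of the following hold:*

- *$m=1$;*
- *$\varepsilon_{e_i+e_j}=-\eta_i\eta_j$ for some signs $\eta_j$ and all $i<j$;*
- *for each $j$, either $m_j=n_j$, or $m_j=1$ and $\varepsilon_{2e_j}=-1$.*

*For $m\ge2$, on every grid, no sign conditions on divided differences ensure a common optimal distribution for all feasible moment vectors.*

**Proof.** The corners are the vectors of total order $m+1$ with at least two nonzero components, and the vectors $(m_j+1)e_j$ with $m_j<n_j$. For $m\ge2$ they include $me_1+e_2$ and $e_1+me_2$. Apply Theorems 7.1 and 7.2. □

An incomplete problem may still have individual bases that are dual feasible for all of $C$. Theorem 7.1 does not classify those bases.

## 8 Illustrative Examples

**Example 8.1** Let $X$ and $Y$ count the events that occur in two groups of three events. Suppose that both are uniform on $\{0,1,2,3\}$ and have the following regressions.

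| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $E[Y\mid X=k]$ | 5/3 | 1 | 2 | 4/3 |
| $E[X\mid Y=k]$ | 4/3 | 2 | 1 | 5/3 |

The uniform distribution on the twelve vertices in Figure 1 has these data, so it is the extremal distribution.

```
y=3   ●-------●---●
      |       |   |
y=2   ●---●---●   |
      |   |   |   |
y=1   |   ●---●---●
      |   |       |
y=0   ●---●-------●
     x=0  1   2   3
```

*Figure 1: A floorplan on $\{0,1,2,3\}^2$.*

The indicator of $0$ and the function $\binom k2$ are convex on the support. We obtain the sharp bounds

$$
P(X+Y\ge1)\ge\frac{11}{12},\qquad E\left[\binom X2\binom Y2\right]\le\frac{13}{12}.
$$

For the first bound, $f-L_Bf$ has the values $8/15$, $4/15$, $2/15$, $1/15$ at the nonbasic points $(0,1)$, $(1,3)$, $(3,2)$, $(2,0)$.

**Example 8.2** Let $X$ and $Y$ have the same law, symmetric about $0$ and with finite variance. Suppose that $E[Y\mid X]=\rho X$ and $E[X\mid Y]=\rho Y$, where $|\rho|\le1$. Let $\xi$ be a random sign, independent of $X$, with mean $\rho$. The law of $(X,\xi X)$ has these data. It is cross-free, since $y\in I(x)$ implies $|y|<|x|$, while $x\in J(y)$ implies $|x|<|y|$. Theorem 4.1 gives the sharp inequality

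$$
E[g(X)h(Y)]\le\frac{1+\rho}2E[g(X)h(X)]+\frac{1-\rho}2E[g(X)h(-X)]
$$

for all square integrable convex $g$ and $h$.

**Example 8.3** Let $Z=\{0,1,2\}^2$, and let the moments of total order at most $2$ be known. The distributions

$$
\tfrac16\big(\delta_{(0,0)}+2\delta_{(1,1)}+\delta_{(2,1)}+2\delta_{(0,2)}\big),\qquad\tfrac16\big(3\delta_{(0,1)}+2\delta_{(1,2)}+\delta_{(2,0)}\big)
$$

have the same such moments. The first has $E[XY(Y-1)]=0$, so it minimizes $E[XY^2]$. The second has $E[X(X-1)Y]=0$, so it minimizes $E[X^2Y]$. A common minimizer would live on $x+y\le2$ and give the point $(1,0)$ the probability $E[X(2-X-Y)]=-1/3$. This is the obstruction of Lemma 6.5.
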